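# Finding distinguishing Hennessy-Milner formulas in regular, pruning-closed fragments of bounded negation-depth is in P, or complete for NP, PSPACE or EXPTIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which restrictions on the shape of a distinguishing formula can be met efficiently. We consider Hennessy-Milner formulas in which only observations are negated. A fragment is any regular set of such formulas that ignores action names and is closed under deleting conjuncts. For every fragment of bounded negation-depth, we prove that deciding whether it distinguishes two states of a finite LTS is in P, NP-complete, PSPACE-complete or EXPTIME-complete, where the action set is part of the input. A decidable criterion tells which case applies. In the first case, a formula of minimal observation-depth within the fragment can be computed in polynomial time. Shared distinguishing formulas of polynomial size exist precisely in the first two cases.

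## 1 Introduction

A distinguishing formula in Hennessy-Milner Logic (HML) [9] explains why two states behave differently. Its shape determines how readable the explanation is. It also determines what is explained, since most semantics in the linear time–branching time spectrum [7] correspond to a restriction on shapes.

Martens and Groote [14] showed that some restrictions are easy to meet and others are hard. A distinguishing formula with prescribed observation-depth and negation-depth can be found in polynomial time, while finding a short distinguishing trace or a smallest formula is NP-hard. A similar contrast is known for the spectrum, where simulation-like relations are polynomial and trace-like relations are PSPACE-complete [10, 12]. These results treat one restriction at a time. They leave open which restrictions are tractable in general, and why.

We answer this for a broad class of restrictions. We use formulas in which negation is applied only to observations, as in [2] and in the output of the algorithms of [5, 14]. A *fragment* is a set of such formulas that ignores action names, is closed under deleting conjuncts, and is recognised by a finite tree automaton. For each fragment of bounded negation-depth, we classify the problem of deciding whether it contains a distinguishing formula, with the action set as part of the input. The problem is in P, NP-complete, PSPACE-complete or EXPTIME-complete, and the case can be computed from the automaton.

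The class contains the logics of traces, failures, readiness, failure traces, ready traces, possible futures, simulation, ready simulation and nested simulation [8], and the depth-bounded logics of [14]. All four cases occur. For example, negation-free formulas give a polynomial problem if conjunctions are unrestricted, a PSPACE-complete one if there are no conjunctions, and an EXPTIME-complete one if each conjunction has at most two members.

The criterion looks at where a fragment allows a subformula to be repeated. If a conjunct can be repeated freely, each derivative of a state can be excluded by a separate copy. If it cannot be repeated, one subformula must exclude many states at once. The main difficulty is that a fragment may offer other formulas that avoid this task. Our reductions force a formula to exhaust its spare conjuncts and negations, so that no such alternative remains. Without the bound on negation-depth our algorithms remain valid, but we show that the criterion fails unless P = PSPACE.

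The closest general results that we know of are the following. Sawa and Jančar [15] prove P-hardness for every relation between bisimilarity and trace inclusion. Bisping, Jansen and Nestmann [3] and Bisping [2] decide a parametrised family of semantics with a single game, the latter in exponential time. Neither line of work characterises the tractable semantics. EXPTIME-completeness is known for the related problem of separating sets of examples by negation-free description logic concepts [6]. Our proofs borrow the syntactic congruence of forest languages [4], the pairs of sets from formula-size games [1], and the idea of forcing a move by giving two states common derivatives [11, 12].

Section 2 introduces fragments and Section 3 states the classification. Section 4 proves the lower bounds and Section 5 gives the algorithms. Two structural lemmas are proved in the appendix.

## 2 Preliminaries

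### 2.1 LTSs and formulas

A labelled transition system (LTS) $L=(S,Act,\to)$ has finite sets $S$ of states and $Act$ of actions, and transitions ${\to}\subseteq S\times Act\times S$. We write $s\cdot a$ for the set of $a$-derivatives of $s$.

We consider formulas $\langle a\rangle\beta$ and $\neg\langle a\rangle\beta$, where $\beta$ is a conjunction of formulas of the same kind. After pushing negations inwards, their syntax is
$$\phi::=\langle a\rangle(\phi_1\wedge\dots\wedge\phi_d)\ \mid\ [a](\phi_1\vee\dots\vee\phi_d)\qquad(d\ge0),$$
with the usual semantics. We call these *diamonds* and *boxes*. The action $a$ is the *head*, the $\phi_i$ are the *children*, and their conjunction or disjunction is the *body*. Every HML formula is equivalent to a positive Boolean combination of such formulas. The *observation-depth* is the nesting depth of modalities. A *shared* formula is represented as a directed acyclic graph.

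A formula *separates* a set of states $P$ from a set $Q$ if it is true throughout $P$ and false throughout $Q$. We omit braces around singletons.

### 2.2 Shapes

A *shape* is a finite unordered rooted tree with nodes coloured $\Diamond$ or $\Box$. The shape of a formula is its tree of modalities without the actions. Notions defined for shapes apply to formulas through their shapes.

The *negation-depth* $d_\neg(T)$ is the largest number of colour changes on a branch of $T$, where a root $\Box$ counts as one change. This is the nesting depth of negations before they were pushed inwards.

A *forest* is a finite multiset of shapes, and $+$ denotes multiset union. We write $f\sqsubseteq g$, and say that $g$ *prunes* to $f$, if $f$ results from $g$ by deleting subtrees. Formulas are pruned in the same way.

A *context* $C$ is a forest with one hole in the place of a leaf. Filling the hole with a forest $f$ gives $C[f]$. For a node $v$ of a shape $T$, we write $T_v$ for its subtree and $C_v$ for its context, so that $T=C_v[T_v]$.

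### 2.3 Fragments

Let $\mathcal F$ be a set of shapes. A forest $f$ *fits* $C$ if $C[f]$ is in $\mathcal F$ or is empty. We write $f\preceq g$ if $f$ fits every context that $g$ fits. We write $f\equiv g$ if $f\preceq g\preceq f$.

**Definition 1.** The set $\mathcal F$ is a *fragment* if

- it is *pruning-closed*: every shape $T\sqsubseteq T'\in\mathcal F$ is in $\mathcal F$, and
- it is *regular*: the set $H$ of $\equiv$-classes is finite.

Regularity is equivalent to recognisability by a finite automaton on unranked trees [4]. We write $U(C)$ for the set of classes that fit $C$. Two immediate facts are used throughout: $f\sqsubseteq g$ implies $f\preceq g$, and $f\preceq g$ implies $C[f]\preceq C[g]$.

For a fixed fragment we study the following problem.

> **DIST($\mathcal F$):** Given an LTS and states $s,t$, does some formula in $\mathcal F$ separate $s$ from $t$?

Its complement is the behavioural preorder of $\mathcal F$. Exchanging the colours gives the dual fragment $\overline{\mathcal F}$, which consists of the negated formulas. So DIST($\overline{\mathcal F}$) is DIST($\mathcal F$) with $s$ and $t$ exchanged. The equivalence induced by $\mathcal F$ is the preorder of the fragment $\mathcal F\cup\overline{\mathcal F}$, so our results cover equivalences too.

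## 3 The classification

We first describe where a subformula can be repeated. To *duplicate* a non-root node $v$ is to add a copy of $T_v$ as its sibling. This does not change the meaning of a formula.

**Definition 2.** Let $v$ be a non-root node of $T\in\mathcal F$. Let $f$ be the forest of all subtrees directly below its parent, including $T_v$.

- The node $v$ is *free* if $f+T_v\equiv f$.
- The node $v$ is *tight* if $T_v+T_v$ does not fit $C_v$.

The shape $T\in\mathcal F$ is *saturated* if each non-root node is free or tight.

No node is both free and tight. The next lemma shows that saturated formulas suffice.

**Lemma 3.**

1. Every formula in $\mathcal F$ can be made saturated by duplications.
2. Duplicating a free node of a saturated shape gives a saturated shape. Free nodes and their copies are free in it, and tight nodes and their copies are tight.
3. Every node has fewer than $|H|$ tight children.

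Let $c$ be a colour and $v$ a node of a saturated shape. We call $v$ *$c$-bound* if it has a proper ancestor of colour $c$ and, for the nearest such ancestor, the child on the path to $v$ is tight. A node is *bound* if it is $\Diamond$-bound or $\Box$-bound. Intuitively, a $\Diamond$-bound subformula may have to be false in many states at once, and a $\Box$-bound one may have to be true in many states.

The *rank* of a bound node is its Strahler number among the bound nodes. It is $0$ if the node has no bound children. Otherwise, let $\rho$ be the largest rank of a bound child. The rank is $\rho+1$ if at least two bound children have rank $\rho$, and $\rho$ if only one does.

**Definition 4.** A fragment is

- *crossing* if some saturated shape has a free node whose parent is a $\Diamond$-bound $\Box$-node or a $\Box$-bound $\Diamond$-node;
- *deep* if its saturated shapes contain arbitrarily long downward paths of bound nodes;
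- *bushy* if its saturated shapes contain nodes of arbitrarily large rank.

Every bushy fragment is deep. We can now state the main theorem.

**Theorem 5.** *Let $\mathcal F$ be a fragment of bounded negation-depth. Then DIST($\mathcal F$) is*

1. *in P if $\mathcal F$ is neither crossing nor deep;*
2. *NP-complete if $\mathcal F$ is crossing but not deep;*
3. *PSPACE-complete if $\mathcal F$ is deep but not bushy;*
4. *EXPTIME-complete if $\mathcal F$ is bushy.*

*The case is decidable from a tree automaton for $\mathcal F$. For states that $\mathcal F$ separates, the following also hold.*

- *In case 1, a shared separating formula of minimal observation-depth within $\mathcal F$ is computable in polynomial time.*
- *In cases 1 and 2, there is a shared separating formula in $\mathcal F$ of polynomial size.*
- *In cases 3 and 4, there are $\varepsilon>0$ and LTSs of arbitrarily large size $n$ on which every separating formula in $\mathcal F$ has observation-depth at least $2^{n^\varepsilon}$.*

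**Example 6.** The table gives fragments for each case, understood to include their prunings.

| Fragment | Saturated shapes | Case |
|---|---|---|
| simulation, ready simulation, $m$-nested simulation, $k$-bisimilarity, $m$-nested $k$-similarity [14] | no tight nodes | 1 |
| $\langle a\rangle[b](\langle c_1\rangle tt\vee\dots\vee\langle c_n\rangle tt)$ | a tight box with free children | 2 |
| traces, failures, readiness, failure traces, ready traces, possible futures | long tight paths, at most one bound child per node | 3 |
| diamonds only, with at most two children each | include all complete binary trees, with all non-root nodes tight | 4 |

For the reductions we need finite witnesses of being deep or bushy. The *type* of a node $v$ in a saturated shape consists of:

- the class of $T_v$ and the set $U(C_v)$;
- the number of colour changes from the root to $v$;
- the set of colours $c$ for which $v$ is $c$-bound.

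**Definition 7.** An *$r$-loop* is a saturated shape $T$ with a node $x$ and pairwise incomparable proper descendants $x_1,\dots,x_r$ of $x$. These nodes must all have the same type, and every node on the paths from $x$ to the $x_j$ must be bound. The paths, including their endpoints, form the *spine*.

By the definition of types, all nodes of the spine have the same colour.

**Lemma 8.** A fragment of bounded negation-depth is deep iff it has a 1-loop, and bushy iff it has a 2-loop. It is decidable whether such a fragment is crossing, deep or bushy.

## 4 Hardness results

We first construct LTSs that force a separating formula to contain a chosen shape. We then use them for reductions from satisfiability and from intersection problems for automata.

### 4.1 Forcing a shape

**Definition 9.** A *gadget* consists of the following finite data.

- A set of *sorts*. Each sort $X$ has its own set $V_X$ of *values*, including two constants $\top$ and $\bot$.
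- A set of actions. Each action has a sort, a colour, and a list $Y_1,\dots,Y_d$ of pairwise distinct *argument sorts*.
- For each action $a$ and each value $y$ of its sort, a set $\mathit{next}(y,a)\subseteq V_{Y_1}\times\dots\times V_{Y_d}$.

The behaviour of the constants, and a set $N_a$ of argument tuples, are fixed by the colour of $a$:

| colour | $\mathit{next}(\top,a)$ | $\mathit{next}(\bot,a)$ | $N_a$ |
|---|---|---|---|
| $\Diamond$ | $\{(\top,\dots,\top)\}$ | $\emptyset$ | tuples with a component $\bot$ |
| $\Box$ | $\emptyset$ | $\{(\bot,\dots,\bot)\}$ | tuples with a component $\top$ |

The states of the associated LTS are the values, seen as 1-tuples, and all argument tuples. If a state $z$ has a component $y$ of the sort of $a$, then $z\cdot a=N_a\cup\mathit{next}(y,a)$. Otherwise $z\cdot a=\emptyset$.

In our reductions the number of sorts depends only on $\mathcal F$, so the LTS has polynomial size.

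The *sort of a formula* is that of its head. Its truth in a state depends only on the component of that sort. Hence, if a formula separates two states that differ in only one component, it has the sort of that component and separates the two values there. We use this observation repeatedly.

A formula with head $a$ is *canonical* if it has the colour of $a$ and its children are one canonical formula of each argument sort.

**Lemma 10.** Every canonical formula separates $\top$ from $\bot$ in its sort. Every formula that separates $\top$ from $\bot$ prunes to a canonical formula.

*Proof.* We use induction on the formula. Assume that its head $a$ is a $\Diamond$-action, the other case being dual. The body of a canonical formula is true at $(\top,\dots,\top)$ and false on $N_a$. This gives the first claim.

For the second, $\bot\cdot a=N_a\subseteq\top\cdot a$, so a separating formula is a diamond. Its body is false on $N_a$ and therefore true at $(\top,\dots,\top)$. Changing component $i$ of this tuple to $\bot$ falsifies some child. That child separates $\top$ from $\bot$ in sort $Y_i$. These children are distinct because their sorts are. Keep only these, and apply the induction hypothesis. ∎

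To *add a shape* $R$ to a gadget, create a fresh sort and a fresh action for each node of $R$. The action has the colour of the node, and the sorts of its children as arguments. The only values are the constants. The root sort then has exactly one canonical formula, and its shape is $R$.

The next lemma places a separation problem inside a context. Let $D$ be a fixed context that consists of one tree and whose hole has a $\Diamond$-ancestor. Write $D=D_1[D_2]$, where the hole of $D_1$ is a child of the nearest such ancestor. The context $D_2$ may be just a hole.

**Lemma 11.** Let $p$ be a value and $Q$ a non-empty set of values of the same sort. In polynomial time the gadget can be extended with values $s,t$ such that the following hold.

1. If $\psi$ separates $\{p,\top\}$ from $Q\cup\{\bot\}$, then a formula of shape $D[\psi]$ separates $s$ from $t$.
2. If $\phi$ separates $s$ from $t$, then there are non-empty sets $Q_1,\dots,Q_k$ with union $Q$, and subformulas $\psi_i$ of $\phi$ separating $p$ from $Q_i$, such that
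$$D_1\big[D_2[\psi_1]+\dots+D_2[\psi_k]\big]\sqsubseteq\phi .$$

*Proof.* We visit the ancestors of the hole from the bottom up, each time replacing $(p,Q)$ by a pair $(p',Q')$ of a fresh sort. Let $R_1,\dots,R_e$ be the other subtrees directly below the current ancestor, and add them to the gadget. The fresh sort has one action $a$, coloured like the ancestor. Its arguments are the sort of $p$ and the root sorts of the $R_j$.

- For a $\Diamond$-ancestor, write $\hat y=(y,\top,\dots,\top)$. Put $Q'=\{q'\}$, where $\mathit{next}(q',a)=\{\hat q\mid q\in Q\}$ and $\mathit{next}(p',a)=\mathit{next}(q',a)\cup\{\hat p\}$.
- For a $\Box$-ancestor, write $\hat y=(y,\bot,\dots,\bot)$. Put $Q'=\{q'\mid q\in Q\}$, where $\mathit{next}(p',a)=\{\hat p\}$ and $\mathit{next}(q',a)=\{\hat p,\hat q\}$.

From the first $\Diamond$-ancestor onwards, $Q'$ is a singleton. The final pair is $(s,\{t\})$.

For (1), take the formula with head $a$ and the colour of $a$ whose children are $\psi$ and the canonical formulas of the $R_j$. In the $\Diamond$-case its body is true at $\hat p$ and $\hat\top$, and false on $N_a$ and at every $\hat q$. In the $\Box$-case its body is true on $N_a$ and at $\hat p$, and false at $\hat\bot$ and every $\hat q$. So it separates $\{p',\top\}$ from $Q'\cup\{\bot\}$, and we continue upwards.

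For (2), consider a $\Diamond$-step. Since $q'\cdot a\subseteq p'\cdot a$, a formula separating $p'$ from $q'$ is a diamond. Its body is true at $\hat p$ and false on $q'\cdot a$. So for each $q\in Q$, some child separates $p$ from $q$. Changing the component of $\hat p$ for $R_j$ to $\bot$ gives a tuple in $N_a$. By Lemma 10, some child of that sort prunes to $R_j$.

In a $\Box$-step, suppose a formula separates $p'$ from $\{q'\mid q\in Q_0\}$, where $\emptyset\ne Q_0\subseteq Q$. Since $p'\cdot a\subseteq q'\cdot a$, it is a box. Its body is true on $p'\cdot a$ and false at every $\hat q$ with $q\in Q_0$. A child that is true at $\hat p$ therefore separates $p$ from all of $Q_0$. Changing the component of one such $\hat q$ for $R_j$ to $\top$ yields a child that prunes to $R_j$.

Applying these two observations from the root downwards gives (2). Above the nearest $\Diamond$-ancestor the sets are singletons, so one child suffices there. ∎

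### 4.2 Crossing fragments

**Theorem 12.** If $\mathcal F$ is crossing, then DIST($\mathcal F$) is NP-hard.

*Proof.* By duality, assume that a saturated $T$ has a $\Diamond$-bound $\Box$-node $u$ with a free child $z$. Let $R_1,\dots,R_e$ be the other subtrees directly below $u$, and put $D=C_u$. As $u$ is $\Diamond$-bound,
$$D_1\big[D_2[T_u]+D_2[T_u]\big]\notin\mathcal F.\tag{$*$}$$

Take a CNF formula over $n\ge1$ variables, with clauses viewed as sets of literals. Start a gadget by adding $T_z$ and the $R_j$. In the root sort of $T_z$, replace the action by one copy $a_\ell$ for each literal $\ell$. Give this sort a value $K$ for each clause and for each singleton set of literals. On $a_\ell$, the value $K$ behaves like $\top$ if $\ell\in K$, and like $\bot$ otherwise.

Add a sort with one $\Box$-action $a$, whose arguments are the root sorts of $T_z,R_1,\dots,R_e$. Write $\hat K=(K,\bot,\dots,\bot)$. The new sort has values $p,q_0,\dots,q_n$:

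- $\mathit{next}(p,a)$ consists of $\hat K$ for all clauses $K$;
- $\mathit{next}(q_0,a)=\mathit{next}(p,a)\cup\{\hat\bot\}$;
- for $i\ge1$, $\mathit{next}(q_i,a)$ consists of $\mathit{next}(p,a)$ and $\widehat{\{\ell\}}$ for both literals $\ell$ of variable $i$.

Apply Lemma 11 with $Q=\{q_0,\dots,q_n\}$.

Suppose there is a satisfying assignment. Let $\psi$ be the box with head $a$ whose children are the canonical formulas of the $R_j$ and, for each true literal $\ell$, the canonical formula with head $a_\ell$. Its body is true on $p\cdot a$. It is false at $\hat\bot$, and at $\widehat{\{\ell\}}$ for every false $\ell$. So $\psi$ separates $\{p,\top\}$ from $Q\cup\{\bot\}$. Since $z$ is free, $\psi\equiv T_u$. Hence $\mathcal F$ separates $s$ from $t$.

Conversely, let $\phi\in\mathcal F$ separate $s$ from $t$, and take $\psi_1,\dots,\psi_k$ from Lemma 11. Each $\psi_i$ is a box whose body is true on $p\cdot a$ and false at some $\hat K$, where $K$ is $\bot$ or a singleton. Change the components of $\hat K$ to $\top$ one at a time. This yields children that prune to the $R_j$, and a child that separates $\top$ from $K$. On the head of the latter child $K$ must behave like $\bot$, so this child prunes to $T_z$. Thus $T_u\sqsubseteq\psi_i$, and $(*)$ gives $k=1$.

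The body of $\psi_1$ is therefore false at $\hat\bot$, and at $\widehat{\{\ell_i\}}$ for some literal $\ell_i$ of each variable $i$. Make every $\ell_i$ false. For each clause $K$, some child is true at $\hat K$ and false at $\hat\bot$. Its head is $a_\ell$ for some $\ell\in K$, so it is also true at $\widehat{\{\ell\}}$. Hence $\ell$ is none of the $\ell_i$, and $K$ is satisfied. ∎

### 4.3 Reduction from a loop

Consider ordered $r$-ary trees with letters from $\Sigma$ at the inner nodes and with unlabelled leaves. A deterministic top-down automaton has a state set $A$, a function $\delta:A\times\Sigma\to A^r$, and a set of final states. It accepts a tree from $q$ if the run starting in $q$ is in a final state at every leaf.

> **INT$_r$:** Given such an automaton and $I\subseteq A$, is some tree with at least one inner node accepted from every $q\in I$?

This is the intersection non-emptiness problem, stated for the disjoint union of the automata. It is PSPACE-complete for $r=1$ [13]. It is EXPTIME-complete for $r=2$ [16], using the usual binary encoding of ranked trees. Excluding the one-leaf tree is harmless, as that tree can be tested separately.

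Fix an $r$-loop $T,x,x_1,\dots,x_r$. Put $R=T_x$ and write $R=B[T_{x_1},\dots,T_{x_r}]$, where $B$ has $r$ holes. Then $B[R,\dots,R]\equiv R$. Up to duality there are two cases.

- **Box case:** the spine has colour $\Box$, and $x$ is $\Diamond$-bound.
- **Diamond case:** the spine has colour $\Diamond$, and $x$ is not $\Box$-bound. Then no spine node is $\Box$-bound, so every spine node below $x$ is tight.

The gadget depends on a fixed finite set of *tails*, chosen below. Each tail is a shape $R'\succeq R$ whose root has the colour of the spine.

Given an instance of INT$_r$, create a sort for each spine node, with values $A^r\cup\{\top,\bot\}$. Add the subtrees of $B$ that hang off the spine, and the subtrees directly below the roots of the tails. All actions of spine sorts have the colour of the spine. We list them together with an argument tuple $y^a$ for each $y=(q_1,\dots,q_r)\in A^r$. In $y^a$, all components off the spine are $\bot$.

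- A spine node other than $x,x_1,\dots,x_r$ has one action, with the node's children as arguments. The spine components of $y^a$ equal $y$.
- The node $x_j$ has an action for each $\sigma\in\Sigma$, with the children of $x$ as arguments. The spine components of $y^a$ equal $\delta(q_j,\sigma)$. The node $x$ has actions defined in the same way, using $q_1$.
- The node $x_j$ also has an action for each tail, with the subtrees directly below the tail's root as arguments. Here $y^a=(\bot,\dots,\bot)$ if $q_j$ is final, and $y^a$ is undefined otherwise.

If $y^a$ is undefined, put $\mathit{next}(y,a)=\mathit{next}(\top,a)$. Otherwise, in the box case put $\mathit{next}(y,a)=\{y^a\}$. In the diamond case, let $\mathit{next}(y,a)$ consist of the tuples that keep one component of $y^a$ and have $\top$ elsewhere. With $\bot^a=(\bot,\dots,\bot)$, these rules also give the correct derivatives of $\bot$.

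We say that $\bot$ *accepts* every canonical formula of its sort. A value $y\in A^r$ accepts a canonical formula of its sort with head $a$ if $y^a$ is defined and its components accept the respective children. By induction, in both cases, a formula is false at every value that accepts it.

A canonical formula of sort $x$ encodes an $r$-ary tree with at least one inner node. Its shape has a copy of $B$ for each inner node and a tail for each leaf. The encoded tree is a solution iff the formula is accepted by every member of
$$Q=\{(q,\dots,q)\mid q\in I\}\cup\{\bot\}\subseteq V_x .$$
Moreover, $T_{x_j}\equiv R$ and every tail is $\succeq R$. So by induction, every canonical formula of a spine sort $v$ is $\succeq T_v$.

In both cases we apply Lemma 11 to $p=\top$ and this $Q$. We call the reduction *correct* if the following two conditions hold.

- If the instance has a solution, then $\mathcal F$ separates $s$ from $t$.
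- Every $\phi\in\mathcal F$ that separates $s$ from $t$ has a subformula that prunes to the encoding of a solution.

**Lemma 13.** In the box case, the reduction is correct with $D=C_x$ and with $R$ as the only tail.

*Proof.* The encoding of a solution separates $\top$ from $Q$, and its shape is $\equiv R$. Lemma 11(1) gives the first condition.

We claim that a formula separating $\top$ from a non-empty set $Q'$ of values of the same sort prunes to a canonical formula accepted by all of $Q'$. Off the spine this is Lemma 10. On the spine we use induction on the formula.

Let $a$ be its head. Since $\top\cdot a=N_a\subseteq y\cdot a$, the formula is a box. Its body is true on $N_a$, and for every $y\in Q'$ the tuple $y^a$ is defined and falsifies the body. Change component $i$ of one such tuple to $\top$. Some child becomes true, and it has the $i$-th argument sort. Being a disjunct, it is false at $y^a_i$ for *every* $y\in Q'$. The induction hypothesis for these children proves the claim.

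So each $\psi_i$ from Lemma 11(2) is $\succeq R$. As $x$ is $\Diamond$-bound, $(*)$ holds with $T_x$ in place of $T_u$, and hence $k=1$. The claim for $\psi_1$ and $Q$ gives the second condition. ∎

### 4.4 Exhausting the negations

In the diamond case, a box can separate $\top$ from an automaton value, and the fragment may allow boxes beside the spine. We exclude them by choosing tails that use all the remaining negation-depth.

Call a shape *large* if it has root $\Diamond$ and is $\succeq R$. Filling $B$ with large shapes gives a large shape. We define *admissible* contexts inductively.

- The context $C_{x_1}$ is admissible.
- Let $D$ be admissible, and let $E$ be $B$ with all holes but one filled by large shapes. If $R$ fits $D[E]$, then $D[E]$ is admissible.

The shape $R$ fits every admissible $D$, and the parent of the hole of $D$ is a $\Diamond$-node. Furthermore,
$$U(D)\subseteq U(C_x).\tag{$**$}$$
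This holds for $C_{x_1}$ by equality of types. For the inductive step, suppose $f$ fits $D[E]$ and $E$ leaves hole $j$ open. Then $E[f]$ fits $C_x$. Replacing the large shapes in $E$ by the corresponding $T_{x_i}$ shows that $f$ fits $C_{x_j}$, and therefore $C_x$.

Let $M(D)$ be the greatest negation-depth of a large shape that fits $D$. It exists because $\mathcal F$ has bounded negation-depth. Choose an admissible $D_0$ for which $M=M(D_0)$ is least.

From each class that contains a large shape of negation-depth at least $M$, select one such shape as a tail. By the choice of $M$, every admissible context is fitted by some tail.

**Lemma 14.** In the diamond case, the reduction is correct with these tails and the admissible context $D=D_0[B[\,\cdot\,,R,\dots,R]]$.

*Proof.* Given a solution, build the corresponding shape from copies of $B$, with $R$ at every leaf. It is $\equiv R$, so it fits $D$. Now replace these copies of $R$ by tails, one at a time. At each step the context of the copy within the whole shape is admissible, so some tail fits it. We obtain an encoding that fits $D$, and Lemma 11(1) gives the first condition.

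For the second condition we prove two claims.

**Claim 1.** *If $\psi$ separates $\top$ from a value $y$ of a spine sort and $d_\neg(\psi)\le M$, then $\psi$ is a diamond.*

For $y=\bot$ this follows from Lemma 10. For $y\in A^r$ we show by induction, without the bound on $d_\neg(\psi)$, that some subformula of $\psi$ prunes to a tail.

Let $a$ be the head of $\psi$. The tuple $y^a$ is defined, since otherwise $y\cdot a=\top\cdot a$. If $a$ belongs to a tail, then $y\cdot a=\bot\cdot a$ and Lemma 10 applies.

Otherwise $a$ has a spine argument. Outside $N_a$, the set $\top\cdot a$ contains only $(\top,\dots,\top)$. Outside $N_a$, the set $y\cdot a$ contains exactly the tuples with $y^a_i$ at one spine position $i$ and $\top$ elsewhere. Whether $\psi$ is a diamond or a box, its body is true at $(\top,\dots,\top)$ and false at one of the latter tuples. So some child separates $\top$ from a value $y^a_i\in A^r$, and the induction hypothesis applies.

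A tail has root $\Diamond$ and negation-depth at least $M$. A box containing it therefore has negation-depth at least $M+2$. This proves Claim 1.

**Claim 2.** *Let $\psi$, with $d_\neg(\psi)\le M$, separate $\top$ from a non-empty set $Q'$ of values of a spine sort $v$. If $|Q'|=1$ or $\psi$ fits $C_v$, then $\psi$ prunes to a canonical formula accepted by all of $Q'$.*

We use induction on $\psi$. By Claim 1 it is a diamond, say with head $a$, and its children have negation-depth at most $M$. Its body is true at $(\top,\dots,\top)$ and false on $y\cdot a$ for all $y\in Q'$. So each $y^a$ is defined, and for each argument $i$ some child $\psi_{i,y}$ separates $\top$ from $y^a_i$.

By Lemma 10 or the singleton case of the induction hypothesis, $\psi_{i,y}$ prunes to a canonical formula accepted by $y^a_i$. This settles the case $|Q'|=1$. It also settles every argument off the spine, because there $y^a_i=\bot$ for all $y$.

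Now assume that $\psi$ fits $C_v$, and let $i$ be a spine argument. Put $u=x$ if $v$ is one of the $x_j$, and $u=v$ otherwise. Then $\psi$ fits $C_u$, and the arguments of $a$ are the children $v_1,\dots,v_d$ of $u$. We have $\psi_{j,y}\succeq T_{v_j}$ for all $j$ and $y$.

Let $g$ be the forest of those children of $\psi$ that occur as $\psi_{i,y}$ for some $y\in Q'$. Prune $\psi$, keeping $g$ and one child $\psi_{j,y}$ for each $j\ne i$. Replacing the latter children by $T_{v_j}$ shows that $g$ fits $C_{v_i}$. Since $v_i$ is tight, $g$ consists of a single formula. This formula separates $\top$ from all $y^a_i$ and fits $C_{v_i}$. The induction hypothesis completes Claim 2.

Finally, let $\phi\in\mathcal F$ separate $s$ from $t$. Lemma 11(2) gives a forest $f=\psi_1+\dots+\psi_k$ that fits $D$. Since $\bot\in Q$, some $\psi_i$ is $\succeq R$ by Lemma 10. Hence $B[f,R,\dots,R]$ is large and fits $D_0$, so its negation-depth is at most $M$. As the spine consists of diamonds, $d_\neg(\psi_i)\le M$ for every $i$.

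By the singleton case of Claim 2, every $\psi_i$ is $\succeq R$. By $(**)$, the forest $f$ fits $C_x$, and therefore $C_{x_1}$. Since $x_1$ is tight, $k=1$. Claim 2 for $\psi_1$ and $Q$ gives the second condition. ∎

**Theorem 15.** Let $\mathcal F$ have bounded negation-depth. If it is deep, then DIST($\mathcal F$) is PSPACE-hard and the depth bound of Theorem 5 holds. If it is bushy, then DIST($\mathcal F$) is EXPTIME-hard.

*Proof.* Lemmas 8, 13 and 14 reduce INT$_1$, respectively INT$_2$, to DIST($\mathcal F$).

For the depth bound, take a one-letter automaton consisting of cycles whose lengths are the first $m$ primes. Each cycle has one final state, and these states form $I$. A solution exists, and every solution has at least $2^m$ inner nodes. By correctness, every separating formula in $\mathcal F$ has observation-depth at least $2^m$. The LTS has size polynomial in $m$. ∎

## 5 Algorithms

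The results in this section do not require a bound on negation-depth.

### 5.1 Annotated formulas

An *annotation* assigns a pair $(P,Q)$ of state sets to each node of a formula. At a diamond with head $a$ and pair $(P,Q)$, the children must carry pairs $(P',Q_1),\dots,(P',Q_d)$, for some set $P'$, such that

- every state in $P$ has an $a$-derivative in $P'$, and
- every $a$-derivative of a state in $Q$ lies in some $Q_i$.

The rule for boxes exchanges the two coordinates. By induction, each subformula separates its $P$ from its $Q$.

The *triple* of a node is $(\alpha,P,Q)$, where $\alpha$ is the class of its subformula. A formula *realises* this triple if it has class $\alpha$ and separates $P$ from $Q$. A triple is *small* if $|P|,|Q|\le1$. There are $O(|S|^2)$ small triples.

**Lemma 16.** If $\phi\in\mathcal F$ separates $s$ from $t$, then there is a saturated annotated formula of the same observation-depth, with root pair $(\{s\},\{t\})$, in which every unbound node has a small triple.

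*Proof.* Saturate $\phi$ and annotate it from the root downwards. We maintain that $|P|\le1$ unless the node is $\Box$-bound, and $|Q|\le1$ unless it is $\Diamond$-bound.

At a diamond with head $a$, form $P'$ by choosing, for each state in $P$, one $a$-derivative that satisfies the body. Then $|P'|\le|P|$, and a child is $\Box$-bound iff the diamond is. Assign each $a$-derivative of a state in $Q$ to a child that is false there. If that child is free, give the derivative its own copy of it, using Lemma 3(2). Only tight children can now have $|Q_i|>1$, and these are $\Diamond$-bound. Boxes are dual. ∎

A *block* consists of an unbound node and all nodes reached from it by descending through bound nodes only. Its *exits* are the unbound children of its nodes.

**Theorem 17.** For every fragment, DIST($\mathcal F$) is in EXPTIME. It is in PSPACE if $\mathcal F$ is not bushy. If $\mathcal F$ is not deep, it is in NP and shared separating formulas of polynomial size suffice.

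*Proof.* We first trim the formula of Lemma 16. At each node, keep at most $|S|$ children that together satisfy the annotation rule. Then restore children one by one, as long as some child changes the class of the forest kept so far. The class increases strictly each time, so fewer than $|H|$ children are restored. When no single child changes the class, all remaining children together do not change it either.

So we may assume at most $|S|+|H|$ children per node, with all triples unchanged. Blocks and ranks still refer to the untrimmed formula.

For EXPTIME, close the set of realised triples under the annotation rules with at most $|S|+|H|$ premises, computing the classes along the way. There are exponentially many rule instances. Accept if some $(\alpha,\{s\},\{t\})$ is obtained with $\alpha$ the class of a shape in $\mathcal F$.

For PSPACE, keep a table of realised small triples. To add one, guess a block depth-first and check that its exits are in the table. Discard the record of a node before visiting its last bound child. If a child of largest rank is always visited last, the number of records is at most the maximal rank plus a constant. Each record has polynomial size. Processing the unbound nodes bottom-up gives an accepting run, and NPSPACE = PSPACE.

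If $\mathcal F$ is not deep, trimmed blocks have bounded height and hence polynomial size. For each small triple carried by an unbound node, choose such a node whose subformula has least depth. Redirect every exit to the chosen node with the same triple. Depth decreases along edges, so the result is acyclic. Its reachable part is a shared formula of polynomial size that realises the root triple. Its class and truth values can be checked in polynomial time. ∎

### 5.2 Minimal observation-depth in polynomial time

Suppose that $\mathcal F$ is neither crossing nor deep. A free node is never bound by the colour of its parent. As $\mathcal F$ is not crossing, it is not bound by the other colour either. So the bound nodes are exactly the tight ones. By Lemma 3(3), blocks have at most $b$ nodes for a constant $b$.

The algorithm stores at most one shared formula for each small triple. In round $k=1,2,\dots$ it does the following.

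1. Enumerate all formulas with at most $b$ nodes and observation-depth at most $k$. For each node $u$ of such a formula, also enumerate a set $Z_u$ of at most one state and a set $H_u\subseteq H$.
2. Extend each choice to a *candidate*. Let $u$ be a diamond at distance $i$ from the root. Consider all formulas stored by round $k-i-1$ for triples $(\alpha,Z_u,Q)$ with $\alpha\in H_u$, and attach $|H|$ copies of each as children of $u$. For a box, use the triples $(\alpha,P,Z_u)$.
3. Evaluate each candidate and compute its class. Store it for every small triple that it realises and that has no entry yet.

The algorithm returns the first stored formula that is in $\mathcal F$ and separates $s$ from $t$. It rejects when $k>b$ and nothing has been stored in the last $b+1$ rounds.

**Theorem 18.** If $\mathcal F$ is neither crossing nor deep, this algorithm decides DIST($\mathcal F$) in polynomial time. A returned formula has minimal observation-depth among the separating formulas in $\mathcal F$.

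*Proof.* Each round has polynomially many candidates, and each stored formula adds at most $b$ nodes to the shared representation. There are $O(|S|^2)$ rounds. When the algorithm rejects, the set of candidates no longer changes, so further rounds would store nothing. A formula stored in round $k$ has observation-depth at most $k$.

It remains to show that every unbound node of depth at most $k$ in Lemma 16 has its triple stored by round $k$. Here the depth of a node means the observation-depth of its subformula. We use induction on $k$. Choose the block of this node in step 1. For each node $u$ with free children, let $H_u$ be the set of their classes. Let $Z_u$ be their common set in the annotation, which has at most one element. For the other nodes take $H_u=\emptyset$.

By induction, the candidate contains a formula for the triple of every exit. All attached formulas realise triples with the same set $Z_u$, so the annotation rules remain satisfied throughout the block.

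The classes are preserved too. The sums $\alpha\preceq\alpha+\alpha\preceq\cdots$ are constant from $|H|$ summands onwards. So the forest below $u$ in the candidate is equivalent to the original forest with further copies of its free children. By freeness, this is equivalent to the original forest. Hence the candidate realises the required triple. ∎

Theorem 5 now follows from Lemma 8 and Theorems 12, 15, 17 and 18.

### 5.3 Unbounded negation-depth

The set of all shapes has no tight nodes, so Theorem 18 also covers bisimilarity. In contrast, the hardness result of Theorem 15 needs its hypothesis on negation-depth, unless P = PSPACE.

Let $\mathcal F_0$ consist of all boxes, and of all diamonds $\langle a\rangle\beta$ in which $\beta$ is a *thin* conjunction. This means that its members are in $\mathcal F_0$ and at most one of them is a diamond. The set $\mathcal F_0$ is a fragment. It is deep, because all non-root nodes of a path of diamonds are tight.

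**Proposition 19.** DIST($\mathcal F_0$) is in P.

*Proof.* Take the quotient modulo bisimilarity. Write $y\le z$ if $y\cdot a\subseteq z\cdot a$ for all $a$. This is a partial order. By the Hennessy-Milner theorem [9], some box separates $z$ from $y$ iff $y\not\le z$.

For $Q\subseteq\{y\mid y\le z\}$, call $(z,Q)$ *winning* if some thin conjunction is true at $z$ and false on $Q$. This holds for $Q=\emptyset$. We claim that for $Q\ne\emptyset$ it holds iff there is a transition $z\xrightarrow{a}z'$ such that

- $z'$ is not an $a$-derivative of any state in $Q$, and
- $(z',\{y\in z\cdot a\mid y<z'\})$ is winning.

Suppose $(z,Q)$ is winning. Boxes true at $z$ are true on $Q$, so the single diamond $\langle a\rangle\beta$ is false on all of $Q$. Choose $z'$ minimal among the $a$-derivatives of $z$ that satisfy $\beta$. Both conditions hold, and the witness $\beta$ has smaller depth.

Conversely, let $\beta$ witness the second condition. Every $a$-derivative $y$ of a state in $Q$ lies in $z\cdot a$ and differs from $z'$. If $y<z'$, then $\beta$ is false at $y$. Otherwise $y\not\le z'$, and we add to $\beta$ a box separating $z'$ from $y$. The conjunction stays thin, and prefixing $\langle a\rangle$ gives a witness for $(z,Q)$.

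Winning is thus a reachability problem on the initial pair and one pair per transition. Finally, $\mathcal F_0$ separates $s$ from $t$ iff $t\not\le s$ or $(s,\{t\})$ is winning. ∎

## 6 Conclusions & Future work

For regular, pruning-closed sets of shapes with bounded negation-depth, the complexity of finding a distinguishing formula is determined by where subformulas can be repeated. The depth-bounded variants of Martens and Groote are tractable because they allow repetition everywhere. Limiting repetition either preserves tractability or leads to completeness for NP, PSPACE or EXPTIME.

We have not classified fragments of unbounded negation-depth, and Proposition 19 shows that they have a further source of tractability. Fixed action sets and arbitrary Boolean structure between modalities are also not covered. Neither are logics that refer to action names, such as those of completed traces and possible worlds. It would also be interesting to find a similar classification for the logics of weak and branching bisimilarity.

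## A Proofs of Section 3

*Proof of Lemma 3.* (1) Repeatedly duplicate a node that is neither free nor tight. The shape stays in $\mathcal F$ and keeps its height. The class of the forest below a given node never decreases, and it increases strictly when a child of that node is duplicated. So this happens fewer than $|H|$ times per node.

New nodes at level $i+1$ arise only when a child of a node at level at most $i$ is duplicated. By induction on $i$, only finitely many nodes ever appear at each level. Hence the process terminates.

(2) The forest below the parent keeps its class. So the new shape is in $\mathcal F$, and every subtree and every forest of siblings keeps its class. Freeness depends only on these classes, so it is preserved, also in the copy.

Let $w$ be a tight node or a copy of one. The shape obtained by duplicating $w$ prunes to the shape obtained by duplicating the original node in the old shape. It is therefore not in $\mathcal F$.

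(3) Let $f$ be the forest below a node, and suppose that $R_1,\dots,R_{|H|}$ are the subtrees at distinct tight children. The sums $g_i=R_1+\dots+R_i$, for $0\le i\le|H|$, form a $\preceq$-chain. So $g_{i-1}\equiv g_i$ for some $i$. Writing $f=g_i+g$, we get
$$f+R_i=g_i+R_i+g\equiv g_{i-1}+R_i+g=f.$$
So the $i$-th of these children is free, a contradiction. ∎

*Proof of Lemma 8.* As negation-depth is bounded, there are finitely many types. A sufficiently long path of bound nodes repeats a type, which gives a 1-loop.

Suppose there is no 2-loop. For a bound node $v$, let $K(v)$ be the set of types of $v$ and of the nodes reached from it by descending through bound nodes. We show by induction that the rank of $v$ is less than $|K(v)|$. The only non-trivial case is that $v$ has rank $\rho+1$ and two bound children $v_1,v_2$ of rank $\rho$. The type of $v$ cannot occur in both $K(v_1)$ and $K(v_2)$. So $|K(v)|\ge|K(v_i)|+1>\rho+1$ for some $i$. Hence the fragment is not bushy.

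Conversely, take an $r$-loop and replace some $T_{x_j}$ by a copy of $T_x$. Since $T_x\equiv T_{x_j}$, all classes and all sets $U(C_v)$ outside the copy are unchanged. Since $U(C_{x_j})=U(C_x)$, those inside the copy are as in $T_x$. These data determine which nodes are free and which are tight, so the result is saturated.

The root of the copy has the type of $x$, so all nodes of the copy have their original types. The replacement can therefore be repeated at every copy of every $x_j$. For $r=1$ this gives arbitrarily long paths of bound nodes. For $r=2$ it gives arbitrarily large ranks.

Finally, the set $H$ and its operations are computable from a tree automaton [4]. The classes of subtrees are determined by local rules from the leaves upwards, and the sets $U(C_v)$ by local rules from the root downwards. These rules count the children of each class only up to $|H|$. Equality of the numbers of colour changes at $x$ and $x_j$ just says that the path between them has one colour.

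So being saturated, witnessing that $\mathcal F$ is crossing, and containing a 1-loop or a 2-loop are effectively expressible in monadic second-order logic over finite trees. Satisfiability for this logic is decidable [17]. ∎
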